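# On the Convergence of Temporal-Difference Learning without Moment Conditions on the Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies TD(λ) with linear function approximation and step sizes of order $1/n$ when the features need not have any finite moment. For an ergodic Markov chain on a general state space, the second-moment condition of the existing theory is replaced by the growth condition $\|\phi(X_n)\|=O(\sqrt n)$. Under this condition the unmodified algorithm converges almost surely for every cost whose discounted sum some linear combination of the features predicts with finite mean-square error, and the limit obeys the usual error bound. This holds even when the matrix of the mean dynamics does not exist. The growth condition is also necessary: for every chain and every feature map violating it, arbitrarily small square-integrable zero-mean noise in the cost can make the iterates almost surely unbounded. For the GI/G/1 queue with cost $x^p$ and polynomial features of degree $p$, the algorithm converges if and only if the service time has a finite moment of order $2p$.

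**Keywords:** temporal-difference learning, almost sure convergence, heavy tails, necessary and sufficient conditions, Markov chains, queues

## 1. Introduction

Temporal-difference learning (Sutton, 1988) fits a linear combination of features to the discounted cost-to-go function of a Markov chain, using a single trajectory. This paper asks which features can be used in it.

Almost sure convergence was proved by Dayan and Sejnowski (1994) for finite chains, and by Tsitsiklis and Van Roy (1997) under moment and mixing conditions. Tadić (2001) removed the mixing conditions. His theorem covers all positive Harris chains when the features and costs have a suitable square-integrable envelope, and he suggested that his assumptions were the weakest possible. The later work reviewed in Section 2 also keeps the second moment of the features, which is needed to define the mean dynamics. This moment can be infinite in ordinary models. For example, the stationary waiting time of a queue has infinite variance as soon as the service time has no third moment.

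It is shown here that no moment of the features is needed. What matters is whether $\|\phi(X_n)\|^2/n$ stays bounded along the trajectory. If it does, the algorithm converges for every cost with finite prediction error (Theorem 1). If it does not, the algorithm diverges for some such cost, whatever the chain and the features are (Theorem 2). The same analysis gives a necessary and sufficient sample-path condition that contains the convergence theorem of Tadić (2001) (Theorem 3). The error bound also extends to the new setting (Theorem 4).

Section 2 states the algorithm and the assumptions and compares them with earlier ones. Section 3 contains the main results. Section 4 treats reversible chains and the GI/G/1 queue. Three lemmas on stationary sequences are proved in the Appendix.

## 2. Algorithm and assumptions

Let $\{X_n\}_{n\ge0}$ be a homogeneous Markov chain on $R^{d'}$ with transition kernel $P$. Let $\phi:R^{d'}\to R^d$ and $g:R^{d'}\times R^{d'}\to R$ be Borel functions, and write $\phi_n=\phi(X_n)$ and $g_n=g(X_n,X_{n+1})$. Fix $\alpha\in(0,1)$ and $\lambda\in[0,1]$, and put $\beta=\alpha\lambda$. With positive step sizes $\gamma_n$ and an arbitrary $\theta_0$, the algorithm is

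$$\theta_{n+1}=\theta_n+\gamma_n\delta_n\varepsilon_n,\tag{1}$$

$$\delta_n=g_n+\alpha\theta_n^T\phi_{n+1}-\theta_n^T\phi_n,\tag{2}$$

$$\varepsilon_n=\beta\varepsilon_{n-1}+\phi_n,\qquad \varepsilon_{-1}=0.\tag{3}$$

Put

$$\Delta_n=\phi_n-\alpha\phi_{n+1},\qquad e_n(\theta)=g_n-\theta^T\Delta_n.$$

The underlying probability measure is $\mathcal P$. The symbols $\mathcal P_\mu$ and $E_\mu$ refer to the chain with initial law $\mu$. The assumptions are the following.

**B1.** $n\gamma_n\to c\in(0,\infty)$.

**B2.** The chain has an invariant probability measure $\mu$ and is ergodic under $\mathcal P_\mu$. The measures $\mathcal P$ and $\mathcal P_\mu$ agree on shift-invariant sets of paths.

**B3.** $\mu(x:v^T\phi(x)\ne0)>0$ for every $v\neq0$.

**B4.** $\limsup_{n\to\infty}\|\phi(X_n)\|^2/n<\infty$ w.p.1.

**B5.** The set $\Theta=\{\theta:E_\mu e_0^2(\theta)<\infty\}$ is not empty.

*Remark.* For every $\theta$,

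$$\sum_{k<n}\alpha^kg_k=\theta^T\phi_0+\sum_{k<n}\alpha^ke_k(\theta)-\alpha^n\theta^T\phi_n.$$

Under B2 and B5, the discounted cost therefore converges in $\mathcal P_\mu$-probability, and almost surely if B4 also holds. Its conditional mean given $X_0=x$ is the cost-to-go function. For any $\theta\in\Theta$ and $\mu$-almost all $x$, it equals

$$f_*(x)=\theta^T\phi(x)+E_\mu\Big(\sum_{k\ge0}\alpha^ke_k(\theta)\Bigm|X_0=x\Big).\tag{4}$$

Assumption B1 is the step-size condition of Tadić (2001).

Assumption B2 holds for every positive Harris chain and every initial law (Meyn & Tweedie, 1993, Section 17.1). It also holds for every stationary ergodic chain. It makes the ergodic theorem valid under $\mathcal P$ for all finite-valued $\mathcal P_\mu$-integrable functionals of $(X_n,X_{n+1},\dots)$.

Assumption B2 is preserved when an independent i.i.d. coordinate is appended to the state. Indeed, the enlarged stationary process is ergodic, and the measure of the section of an invariant set is an invariant function of the path of $X$. A cost defined on such an enlarged chain will be called a *noisy cost*.

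Assumption B3 says that the features are linearly independent.

Assumption B4 is the only restriction on their size. Under B2 it follows from $\int\|\phi\|^2d\mu<\infty$, and for independent states the two are equivalent. For dependent states it is far weaker: Section 4 shows that it is compatible with every distribution of $\phi(X_0)$.

Assumption B5 is equivalent to $E_\mu(\sum_k\alpha^kg_k-\theta^T\phi_0)^2<\infty$ for some $\theta$. In other words, the least-squares prediction problem has a finite value. It holds if $E_\mu g_0^2<\infty$, but it allows $g_0$ and $f_*$ to be non-integrable.

The closest earlier result is Theorem 1 of Tadić (2001), which requires second moments of both $\phi$ and $g$. General theorems on linear stochastic approximation require the averages of the matrices $A_n=-\varepsilon_n\Delta_n^T$ to converge (Walk & Zsidó, 1989; Kouritzin, 1996; Tadić, 2004; Kouritzin & Sadeghi, 2015). The last of these papers allows heavy tails, in the sense that $A_n$ may have infinite variance, but it needs a finite limit of the averages. The ODE theorems of Liu, Chen and Zhang (2025) and of Borkar et al. (2025) need at least an integrable Lipschitz coefficient, which here is $\|A_n\|$. Wang and Zhang (2026) remove linear independence, for bounded features. Several of these papers allow larger step sizes under stronger averaging assumptions, a direction not pursued here.

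When B2 and B4 hold and $\int\|\phi\|^2d\mu=\infty$, the trace of $n^{-1}\sum_{i<n}A_i$ tends to $-\infty$ (see the Note). None of these results then applies. The proof below never averages $A_n$. It rests on an energy inequality valid on each trajectory, and on an approximation of the noise by bounded functionals that are exactly orthogonal to all the features.

## 3. Convergence analysis

Lemma 1 identifies the limit. Lemmas 2–4 are deterministic and describe how the algorithm responds to perturbations. Lemma 5 supplies the approximation of the noise. Theorems 1–4 follow them.

Put

$$\kappa=\frac{\alpha-\beta}{1-\beta}\in[0,1),\qquad q=(1-\alpha)(1-\beta),\qquad \mathcal V=\{v\in R^d:v^T\phi\in L^2(\mu)\}.$$

For $\theta\in\Theta$, let $D_n(\theta)=\sum_{k\ge0}\beta^ke_{n+k}(\theta)\in L^2(\mathcal P_\mu)$. For a sequence $x=\{x_n\}$ and $p=1,2$, let

$$[x]_p=\limsup_{n\to\infty}\Big(n^{-1}\sum_{i<n}\|x_i\|^p\Big)^{1/p}.$$

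Intervals of time are intervals of integers, and $S_J=\sum_{i\in J}\phi_i\phi_i^T$.

The first lemma shows how the limit is determined. Finiteness of the error fixes it modulo $\mathcal V$, and orthogonality fixes the rest. The contraction estimate is that of Tsitsiklis and Van Roy (1997).

**Lemma 1.** *Let B2, B3 and B5 hold. Then $\Theta$ is a translate of $\mathcal V$, and exactly one $\theta_*\in\Theta$ satisfies*

$$E_\mu\big(D_0(\theta_*)\,v^T\phi_0\big)=0,\qquad\forall v\in\mathcal V.\tag{5}$$

**Proof:** Clearly $\Theta+\mathcal V\subset\Theta$. If $v$ is a difference of two elements of $\Theta$, then $v^T\Delta_0\in L^2(\mathcal P_\mu)$. In the identity

$$v^T\phi_0=\sum_{k<n}\alpha^kv^T\Delta_k+\alpha^nv^T\phi_n,$$

the sum converges in $L^2$ and the last term tends to zero in probability. Hence $v\in\mathcal V$.

For $\theta\in\Theta$ and $v\in\mathcal V$,

$$D_0(\theta+v)-D_0(\theta)=-v^T\phi_0+(\alpha-\beta)\sum_{k\ge0}\beta^kv^T\phi_{k+1}.$$

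The inner product of the right side with $v^T\phi_0$ is at most $-(1-\kappa)E_\mu(v^T\phi_0)^2$, which is negative for $v\ne0$. So (5) is a nonsingular linear system on $\mathcal V$. □

When $\mathcal V=R^d$, equation (5) is the usual fixed-point equation $A\theta_*+b=0$.

In Lemmas 2–4, $\{\phi_n\}$ and $\{g_n\}$ are arbitrary deterministic sequences. Two conditions on them will be used.

**C1.** $\|\phi_n\|^2=o(n)$.

**C2.** There is an integer $L\ge2$ such that, for all large $m$, the interval $[m,Lm)$ contains a family of disjoint intervals $J$ with $\operatorname{tr}S_J\le Lm$ for each $J$ and $\sum_J\lambda_{\min}(S_J)\ge m/L$.

Condition C1 implies $\|\varepsilon_n\|^2=o(n)$. Condition C2 does not bound the average of $\|\phi_n\|^2$. For inputs $r_n\in R$ and $s_n\in R^d$, consider the recursion

$$\vartheta_{n+1}=\vartheta_n+\gamma_n(z_n\varepsilon_n+s_n),\qquad z_n=r_n-\vartheta_n^T\Delta_n.\tag{6}$$

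In this section $C$ denotes constants that depend only on $\alpha,\lambda,c$ and $L$. The starting index $m_0$ may depend on the sequences, and is increased when necessary.

The next lemma is the energy inequality. Bounds of this kind on arbitrary data go back to Schapire and Warmuth (1996), who treated a modified TD(λ).

**Lemma 2.** *Let B1 and C1 hold. For $n>m\ge m_0$, every solution of (6) on $[m,n]$ with $s=0$ satisfies*

$$\|\vartheta_n\|^2+\sum_{i=m}^{n-1}\gamma_i\big(z_i^2+(\vartheta_i^T\phi_i)^2\big)\le C\Big(\|\vartheta_m\|^2+\sum_{i=m}^{n-1}\gamma_ir_i^2\Big).\tag{7}$$

**Proof:** Let $\tau=q/2600$. Choose $m_0$ so that $\gamma_i\|\varepsilon_j\|^2\le\tau$ and $\gamma_i\le(1+\tau)\gamma_j$ whenever $i,j\ge m_0-1$ and $|i-j|\le1$. Set $\vartheta_{m-1}=\vartheta_m$, $z_{m-1}=0$ and $y_i=\vartheta_i^T\varepsilon_i$. By (3),

$$-\Delta_i=\alpha\varepsilon_{i+1}-(1+\alpha\beta)\varepsilon_i+\beta\varepsilon_{i-1}.\tag{8}$$

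Hence $z_i=r_i+w_i+\rho_i$ for $m\le i<n$, where

$$w_i=\alpha y_{i+1}-(1+\alpha\beta)y_i+\beta y_{i-1},$$

$$\rho_i=-\alpha\gamma_iz_i\varepsilon_i^T\varepsilon_{i+1}+\beta\gamma_{i-1}z_{i-1}\|\varepsilon_{i-1}\|^2.$$

Write $|x|_\gamma^2=\sum_{i=m}^{n-1}\gamma_ix_i^2$. Put $Y=|y|_\gamma$, $Z=|z|_\gamma$, $N=|r|_\gamma$ and $B^2=\|\vartheta_m\|^2+\|\vartheta_n\|^2$. For either sign,

$$\sum_{i=m}^{n-1}\gamma_iy_{i\pm1}^2\le(1+\tau)Y^2+\tau B^2.\tag{9}$$

This gives $|w|_\gamma\le5Y+2B$. Also $|\rho_i|\le\tau(|z_i|+|z_{i-1}|)$, so $|\rho|_\gamma\le3\tau Z\le Z/2$. Therefore

$$Z\le10(N+Y+B).\tag{10}$$

By (9) and $2y_iy_j\le y_i^2+y_j^2$,

$$2\sum_{i=m}^{n-1}\gamma_iy_iw_i\le-2qY^2+2\tau(Y^2+B^2).$$

Summing $\|\vartheta_{i+1}\|^2-\|\vartheta_i\|^2=2\gamma_iy_iz_i+\gamma_i^2z_i^2\|\varepsilon_i\|^2$ now yields

$$\begin{aligned}\|\vartheta_n\|^2-\|\vartheta_m\|^2&\le2NY-2qY^2+2\tau(Y^2+B^2)+6\tau YZ+\tau Z^2\\&\le N^2/q-qY^2+1300\tau(N^2+Y^2+B^2).\end{aligned}$$

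Since $1300\tau=q/2\le1/2$, it follows that $\|\vartheta_n\|^2+Y^2\le C(\|\vartheta_m\|^2+N^2)$. The other terms in (7) are bounded using (9), (10) and

$$\vartheta_i^T\phi_i=y_i-\beta y_{i-1}-\beta\gamma_{i-1}z_{i-1}\|\varepsilon_{i-1}\|^2.\qquad\square$$

Let $T_{m,n}$ be the matrix that maps $\vartheta_m$ to $\vartheta_n$ when $r=0$ and $s=0$. The next lemma combines (7) with excitation over windows, as is customary for stochastic gradient algorithms (see Chen & Guo, 1991).

**Lemma 3.** *Let B1, C1 and C2 hold. There is $a>0$, depending only on $\alpha,\lambda,c,L$, such that $\|T_{m,n}\|\le C(m/n)^a$ for $n\ge m\ge m_0$.*

**Proof:** Take $m_0$ so large that, for $m\ge m_0$, condition C2 applies, $c/2\le m\gamma_m\le2c$, and $\|\varepsilon_{m-1}\|^2\le m$. For a solution with $r=0$ and $s=0$, put

$$Q(J)=\sum_{i\in J}\gamma_i\big(z_i^2+(\vartheta_i^T\phi_i)^2\big).$$

Let $J\subset[m,Lm)$ be one of the intervals in C2, and let $j$ be its first point. By (3) and the Minkowski inequality,

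$$\Big(\sum_{i\in J}\|\varepsilon_i\|^2\Big)^{1/2}\le\frac{\|\varepsilon_{j-1}\|+(\operatorname{tr}S_J)^{1/2}}{1-\beta}\le C\sqrt m.$$

The Cauchy–Schwarz inequality then gives $\|\vartheta_i-\vartheta_j\|^2\le CQ(J)$ for $i\in J$. Consequently,

$$\lambda_{\min}(S_J)\|\vartheta_j\|^2\le2\sum_{i\in J}(\vartheta_i^T\phi_i)^2+2Lm\max_{i\in J}\|\vartheta_i-\vartheta_j\|^2\le CmQ(J).$$

Summation over $J$ gives

$$\min_{m\le i<Lm}\|\vartheta_i\|^2\le CQ([m,Lm)).$$

Apply this to the windows starting at $m,Lm,\dots,L^{k-1}m$. By Lemma 2, $\|\vartheta_{L^km}\|^2$ is at most $C$ times each of the $k$ minima. Using Lemma 2 once more,

$$k\|\vartheta_{L^km}\|^2\le CQ([m,L^km))\le C\|\vartheta_m\|^2,$$

with $C$ independent of $k$. For a fixed large $k$, this gives $\|T_{m,L^km}\|\le1/2$ for all $m\ge m_0$. Iterate, and use Lemma 2 on the last incomplete interval. □

The next lemma bounds the asymptotic error when the noise splits into a small part along the eligibility vector, a small general part, and a telescoping part.

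**Lemma 4.** *Let B1, C1 and C2 hold. Fix $\theta$, write $e_n=e_n(\theta)$, and suppose that $[e]_2<\infty$ or $[e\varepsilon]_1<\infty$. Suppose that, for all large $n$,*

$$e_n\varepsilon_n=r_n\varepsilon_n+s_n+u_{n+1}-u_n,\tag{11}$$

*where $u_n/n\to0$ and $\big[n^{-1}\|u_n\|(\|\phi_n\|+\|\phi_{n+1}\|)\big]_2=0$. Then the iterates (1)–(3) satisfy*

$$\limsup_{n\to\infty}\|\theta_n-\theta\|+\big[(\theta_n-\theta)^T\phi_n\big]_2\le C([r]_2+[s]_1).\tag{12}$$

**Proof:** First consider any solution of (6). Let $n_j=2^jm_0$, $I_j=[n_j,n_{j+1})$ and

$$p_j=\Big(\sum_{i\in I_j}\gamma_ir_i^2\Big)^{1/2}+\sum_{i\in I_j}\gamma_i\|s_i\|.$$

By B1, $\limsup_jp_j\le C([r]_2+[s]_1)$. On $[n_j,n_{j+1}]$, the solution is the sum of a solution with $s=0$ and of the unforced solutions started from $\gamma_is_i$ at times $i+1$. Lemma 2 therefore gives

$$\max_{n_j\le n\le n_{j+1}}\|\vartheta_n\|+\Big(\sum_{i\in I_j}\gamma_i(\vartheta_i^T\phi_i)^2\Big)^{1/2}\le C(\|\vartheta_{n_j}\|+p_j).\tag{13}$$

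Applied to the solution that vanishes at $n_j$, this shows that $\|\vartheta_{n_{j+1}}-T_{n_j,n_{j+1}}\vartheta_{n_j}\|\le Cp_j$. By Lemma 3,

$$\|\vartheta_{n_l}\|\le C2^{-al}\|\vartheta_{n_0}\|+C\sum_{j<l}2^{-a(l-j)}p_j.$$

Moreover, for $n_l<n\le n_{l+1}$,

$$n^{-1}\sum_{i=m_0}^{n-1}(\vartheta_i^T\phi_i)^2\le C\sum_{j\le l}2^{j-l}\sum_{i\in I_j}\gamma_i(\vartheta_i^T\phi_i)^2.$$

Together with (13), these bounds yield

$$\limsup_n\|\vartheta_n\|+[\vartheta_n^T\phi_n]_2\le C([r]_2+[s]_1).\tag{14}$$

Now put $v_n=cu_n/n$ and $\omega_n=c/((n+1)\gamma_n)$. Then $\omega_n\to1$ and

$$v_{n+1}-v_n=\gamma_n\omega_n(u_{n+1}-u_n-u_n/n).$$

By (11), $\vartheta_n=\theta_n-\theta-v_n$ solves (6) for large $n$ with the inputs

$$r_n'=(1-\omega_n)e_n+\omega_nr_n-v_n^T\Delta_n,\qquad s_n'=\omega_n(s_n+u_n/n).$$

If $[e]_2<\infty$, then $[r']_2\le[r]_2$ and $[s']_1\le[s]_1$. If instead $[e\varepsilon]_1<\infty$, the same holds after removing $(1-\omega_n)e_n$ from $r'_n$ and adding $(1-\omega_n)e_n\varepsilon_n$ to $s'_n$. Since $v_n\to0$ and $[v_n^T\phi_n]_2=0$, (14) implies (12). □

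The vector $D_0(\theta_*)\phi_0$ need not be integrable, and (5) gives orthogonality only along $\mathcal V$. The next lemma removes both difficulties at an arbitrarily small cost in $L^2$.

Let $\mathcal H$ be the linear space of bounded measurable functionals $H(x_0,x_1,\dots)$ that vanish when $\|\phi(x_0)\|$ exceeds some constant depending on $H$. Put $\mathcal H_0=\{H\in\mathcal H:E_\mu(H\phi_0)=0\}$.

**Lemma 5.** *Let B2, B3 and B5 hold. Then $D_0(\theta_*)$ lies in the closure of $\mathcal H_0$ in $L^2(\mathcal P_\mu)$.*

**Proof:** Let $F\in L^2(\mathcal P_\mu)$ be orthogonal to $\mathcal H_0$. On $\mathcal H$, the linear functional $H\mapsto E_\mu(HF)$ vanishes on the common kernel of the $d$ coordinates of $H\mapsto E_\mu(H\phi_0)$. It is therefore a linear combination of them. So there is $v\in R^d$ with $E_\mu\big(H(F-v^T\phi_0)\big)=0$ for all $H\in\mathcal H$.

Take $H=\operatorname{sign}(F-v^T\phi_0)\,1\{\|\phi_0\|\le K\}$ and let $K\to\infty$. This gives $F=v^T\phi_0$ almost surely. Hence $v\in\mathcal V$, and $F$ is orthogonal to $D_0(\theta_*)$ by (5). □

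The convergence theorem can now be proved. The proof uses the equivalence of the forward and backward views of TD(λ) (Sutton & Barto, 1998), and the approximation by coboundaries familiar from proofs of the ergodic theorem.

**Theorem 1.** *Let B1–B5 hold. Then, w.p.1,*

$$\lim_{n\to\infty}\theta_n=\theta_*,\qquad\lim_{n\to\infty}n^{-1}\sum_{i<n}\big((\theta_i-\theta_*)^T\phi(X_i)\big)^2=0.\tag{15}$$

**Proof:** By B2, B4 and Lemma 7(ii), condition C1 holds w.p.1.

To verify C2, let $\tilde\phi=\phi\,1\{\|\phi\|\le K\}$. The kernels of the matrices $\int\tilde\phi\tilde\phi^Td\mu$ decrease with $K$, and their intersection is $\{0\}$ by B3. Fix $K$ for which the matrix is positive definite. Call $n$ good if

$$\lambda_{\min}\Big(\sum_{i=n}^{n+k-1}\tilde\phi(X_i)\tilde\phi^T(X_i)\Big)\ge1.$$

By the ergodic theorem, $k$ can be fixed so that $\mathcal P_\mu(0\text{ is good})>1/2$. Then, w.p.1, for large $m$ the interval $[m,2m)$ contains at least $m/2$ good points. At least $m/(2k)$ of them are congruent modulo $k$. Their intervals $J=[n,n+k)$ are disjoint and have $\lambda_{\min}(S_J)\ge1$. By C1, $\operatorname{tr}S_J=o(m)$ uniformly over these intervals. Thus C2 holds with $L=\max\{3,2k\}$.

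Fix $\eta>0$. By Lemma 5, choose $H\in\mathcal H_0$ within $L^2$-distance $\eta$ of $D_0(\theta_*)$. Put

$$H_n=H(X_n,X_{n+1},\dots),\qquad e_n=e_n(\theta_*),\qquad r_n=e_n-H_n+\beta H_{n+1}.$$

Since $e_0=D_0(\theta_*)-\beta D_1(\theta_*)$, we have $E_\mu r_0^2\le4\eta^2$. With $\xi_n=H_n\phi_n$, equation (3) gives

$$(e_n-r_n)\varepsilon_n=\xi_n+\beta H_n\varepsilon_{n-1}-\beta H_{n+1}\varepsilon_n.$$

The sequence $\xi_n$ is bounded and has mean zero under $\mathcal P_\mu$. Choose $l$ so that $s_n=l^{-1}\sum_{j<l}\xi_{n+j}$ satisfies $E_\mu\|s_0\|\le\eta$. The bounded sequence $w_n=\sum_{j<l}(1-(j+1)/l)\xi_{n+j}$ satisfies $\xi_n=s_n+w_n-w_{n+1}$. Hence (11) holds with

$$u_n=-w_n-\beta H_n\varepsilon_{n-1}=o(\sqrt n).$$

By C1, $n^{-1}\|u_n\|(\|\phi_n\|+\|\phi_{n+1}\|)\to0$. By B2, w.p.1 we have $[e]_2<\infty$, $[r]_2\le2\eta$ and $[s]_1\le\eta$. Lemma 4 bounds the left side of (12), with $\theta=\theta_*$, by $3C\eta$. The constant does not depend on $\eta$, and (15) follows on letting $\eta\to0$ along a sequence. □

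The second assertion of (15) is not a consequence of the first when the features have infinite variance. It says that the predictions made on-line are also consistent.

The next theorem shows that B4 cannot be weakened for any chain or feature map. Let $W_n$ be i.i.d. exponential variables with mean one, and let $\zeta_n$ be i.i.d. symmetric signs. The two sequences are independent of each other and of $(\theta_0,\{X_n\})$.

**Theorem 2.** *Let B1 and B2 hold, and suppose that B4 fails. There is a Borel function $G\ge0$ such that $G_n=G(X_n,W_n)$ satisfies $E_\mu G_0^2<\infty$ and has the following property. For every $g$, every $\theta_0$ and every $\sigma>0$, the algorithm run with the noisy cost*

$$g_n+\sigma\zeta_{n+1}(G_n+G_{n+1})\tag{16}$$

*has $\sup_n\|\theta_n\|=\infty$ w.p.1.*

*Consequently, under B1–B3, the algorithm converges w.p.1 for all noisy costs satisfying B5 if and only if B4 holds.*

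**Proof:** By B2, $\limsup_n\|\phi_n\|^2/n=\infty$ almost surely under $\mathcal P_\mu$. Take $G$ from Lemma 9. By B2 for the enlarged chain, $\limsup_nG_n\|\phi_n\|/n=\infty$ w.p.1.

Put $t_n=\sigma\gamma_n(G_n+G_{n+1})\|\varepsilon_n\|$. Since $\|\phi_n\|\le\|\varepsilon_n\|+\|\varepsilon_{n-1}\|$,

$$t_{n-1}+t_n\ge\sigma\min\{\gamma_{n-1},\gamma_n\}\,G_n\|\phi_n\|.$$

Thus $\limsup_nt_n=\infty$.

Let $\mathcal G_n$ be generated by $\theta_0$, the entire sequences $X$ and $W$, and $\zeta_0,\dots,\zeta_n$. Both $\theta_n$ and $t_n$ are $\mathcal G_n$-measurable. For at least one of the two values of $\zeta_{n+1}$, we have $|\delta_n|\ge\sigma(G_n+G_{n+1})$. Hence

$$\mathcal P(\|\theta_{n+1}-\theta_n\|\ge t_n\mid\mathcal G_n)\ge1/2.$$

By the conditional Borel–Cantelli lemma, for each integer $K$ the inequality $\|\theta_{n+1}-\theta_n\|\ge K$ holds infinitely often w.p.1.

With $g=0$, the cost (16) satisfies B5. The last assertion now follows from Theorem 1, applied to enlarged chains. □

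The noise in (16) is square-integrable and conditionally centred, so it changes none of $\Theta$, $f_*$ and $\theta_*$. The necessity of B4 concerns the whole class of costs. A particular cost can still give convergence without B4, as $g=0$ and $\theta_0=0$ do.

For square-integrable costs, the obstruction in Theorem 2 can be removed by truncation.

**Corollary 1.** *Let B1–B3 hold and $E_\mu g_0^2<\infty$. Let $K_n\to\infty$ with $K_n=o(\sqrt n)$. If (1)–(3) is run with $\hat\phi_n=\phi_n1\{\|\phi_n\|\le K_n\}$ in place of $\phi_n$, then $\theta_n\to\theta_*$ w.p.1.*

**Proof:** The sequence $\hat\phi_n$ satisfies C1, and the verification of C2 is unchanged. Since $0\in\Theta$, Lemma 1 gives $\theta_*\in\mathcal V$. The errors $\hat e_n$ at $\theta_*$ formed with $\hat\phi$ satisfy

$$[\hat e-e]_2^2\le4\int_{\|\phi\|>K}(\theta_*^T\phi)^2d\mu$$

for every $K$, so $[\hat e-e]_2=0$. Also $H_n\hat\phi_n=H_n\phi_n$ for large $n$. The proof of Theorem 1 therefore applies with $r_n$ replaced by $r_n+\hat e_n-e_n$. □

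Tadić (2001) assumes particular laws of large numbers in place of B2. The next theorem covers that case. Equivalences of this form are known when the averages of $A_n$ converge (see Kouritzin, 1996; Kouritzin & Sadeghi, 2015). No such convergence is required here.

**Theorem 3.** *Let B1 hold. Let $\{\phi_n\}$ and $\{g_n\}$ be any sequences satisfying C1, $[\phi]_2<\infty$, $[g\varepsilon]_1<\infty$ and $\liminf_nn^{-1}\lambda_{\min}(S_{[0,n)})>0$. Then, for any $\theta\in R^d$, $\theta_n\to\theta$ if and only if*

$$n^{-1}\sum_{i<n}e_i(\theta)\varepsilon_i\to0.\tag{17}$$

**Proof:** Choose $b_1,b_2>0$ with $\lambda_{\min}(S_{[0,n)})\ge b_1n$ and $\operatorname{tr}S_{[0,n)}\le b_2n$ for large $n$. For an integer $k\ge(b_2+1)/b_1$, the interval $J=[m,km)$ has $\lambda_{\min}(S_J)\ge m$ and $\operatorname{tr}S_J\le b_2km$. So C2 holds. Also $[\varepsilon]_2\le[\phi]_2/(1-\beta)$, whence $[e(\theta)\varepsilon]_1<\infty$.

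If (17) holds, apply Lemma 4 with $r=0$, $s=0$ and $u_n=\sum_{i<n}e_i(\theta)\varepsilon_i$.

Conversely, if $\theta_n\to\theta$, then

$$\big\|(i+1)(\theta_{i+1}-\theta_i)-c\,e_i(\theta)\varepsilon_i\big\|\le o(1)\big(|e_i(\theta)|+\|\Delta_i\|\big)\|\varepsilon_i\|.$$

The averages of the right side tend to zero. Since $\sum_{i<n}(i+1)(\theta_{i+1}-\theta_i)=n\theta_n-\sum_{i<n}\theta_i=o(n)$, (17) follows. □

Under assumptions A1–A5 of Tadić (2001), $n^{-1}S_{[0,n)}$ has a positive definite limit and $[g]_2<\infty$. These facts imply the hypotheses of Theorem 3, and Lemma 2 of that paper gives (17) at $\theta=-A^{-1}b$. Its convergence theorem is thus a special case.

The last theorem of this section bounds the approximation error. For square-integrable features, the bound and its Pythagorean proof are known (see Van Roy, 1998). Tadić (2001) has the larger constant $(1-\kappa)^{-2}$.

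**Theorem 4.** *Let B2, B3 and B5 hold. Then*

$$\int(\theta_*^T\phi-f_*)^2d\mu\le\frac1{1-\kappa^2}\inf_{\theta\in R^d}\int(\theta^T\phi-f_*)^2d\mu<\infty.\tag{18}$$

*If B1 and B4 also hold, $n^{-1}\sum_{i<n}(\theta_i^T\phi(X_i)-f_*(X_i))^2$ converges w.p.1 to the left side of (18).*

**Proof:** Regard $P$ as a contraction on $L^2(\mu)$. Put $h=f_*-\theta_*^T\phi$ and $\bar e(x)=E_\mu(e_0(\theta_*)\mid X_0=x)$. By (4), $h=(I-\alpha P)^{-1}\bar e\in L^2(\mu)$. Hence

$$E_\mu(D_0(\theta_*)\mid X_0=\cdot)=(I-\beta P)^{-1}\bar e=h-Mh,$$

where $M=(\alpha-\beta)(I-\beta P)^{-1}P$ has norm at most $\kappa$.

Let $\Pi$ be the orthogonal projection onto $\{v^T\phi:v\in\mathcal V\}$. Equation (5) says that $\Pi h=\Pi Mh$. Therefore

$$\|h\|_{L^2}^2\le\|h-\Pi h\|_{L^2}^2+\kappa^2\|h\|_{L^2}^2.$$

The integral under the infimum is finite only when $\theta-\theta_*\in\mathcal V$, so the infimum equals $\|h-\Pi h\|_{L^2}^2$. This proves (18). The last assertion follows from (15), the ergodic theorem and the Minkowski inequality. □

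## 4. Examples

Assumption B4 can be checked from a single transition of the chain. The maximal inequality used in part (ii) below is that of Naor, Peres, Schramm and Sheffield (2006, Lemma 5.1), and is based on the forward–backward martingale decomposition of Lyons and Zheng (1988). The dyadic truncation is the one used in Maz'ya's capacitary inequality.

**Lemma 6.** *Let B2 hold and let $\|\phi\|\le\psi$ for a finite Borel function $\psi$. Each of the following implies B4:*

*(i) $E_\mu(\psi^2(X_1)-\psi^2(X_0))_+<\infty$;*

*(ii) the chain is reversible and $E_\mu(\psi(X_1)-\psi(X_0))^2<\infty$.*

**Proof:** It suffices to work under $\mathcal P_\mu$. Part (i) follows from Lemma 7(i).

For (ii), put $\mathcal E(f)=E_\mu(f(X_1)-f(X_0))^2$. For bounded $f$,

$$f(X_{i+1})-f(X_{i-1})=\big(f(X_{i+1})-Pf(X_i)\big)-\big(f(X_{i-1})-Pf(X_i)\big).$$

The first terms are martingale differences, and the second are martingale differences in reversed time. Each has second moment at most $\mathcal E(f)$. Sum over odd $i$ and apply Doob's inequality. Odd times require one further increment, and the largest squared increment up to time $N$ has mean at most $N\mathcal E(f)$. Thus, for an absolute constant $C$,

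$$E_\mu\max_{n\le N}(f(X_n)-f(X_0))^2\le CN\mathcal E(f).$$

Let $f_k=\min\{(\psi-2^k)_+,2^k\}$ for $k\ge0$. Since $\sum_k|f_k(x)-f_k(x')|\le|\psi(x)-\psi(x')|$, we have $\sum_k\mathcal E(f_k)\le\mathcal E(\psi)$. By the Chebyshev inequality and the Borel–Cantelli lemma, almost surely $\max_{n\le4^k}|f_k(X_n)-f_k(X_0)|<2^k$ for all large $k$. As $f_k(X_0)=0$ for large $k$, it follows that $\max_{n\le4^k}\psi(X_n)<2^{k+1}$. □

Assumption B4 places no restriction on the distribution of the features. Given any $\mu$ and $\phi$, let $\varrho=(1+\|\phi\|^2)^{-1}$, and let $\nu$ be the probability measure proportional to $\varrho\,d\mu$. Consider the chain that, from $x$, draws a new state from $\nu$ with probability $\varrho(x)$ and otherwise stays at $x$. It is positive Harris with invariant law $\mu$. Lemma 6(i) applies, since

$$E_\mu(\|\phi_1\|^2-\|\phi_0\|^2)_+\le\int\varrho\|\phi\|^2d\mu\le1.$$

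Lemma 6(ii) covers Lipschitz features on random-walk Metropolis chains with Gaussian proposals and any positive target density. These chains are positive Harris (Tierney, 1994). For instance, take the Cauchy target, $\phi(x)=(1,x)^T$ and $g(x,x')=x$. Neither the cost nor the second feature has a mean. At $\theta=(0,(1-\alpha)^{-1})^T$, the error $e_0(\theta)=\alpha(X_1-X_0)/(1-\alpha)$ is square-integrable and centred. Since $\mathcal V$ is spanned by $(1,0)^T$, Theorem 1 shows that $\theta_n$ converges to this $\theta$.

Now consider the example of Tadić (2001), the waiting times of a GI/G/1 queue:

$$X_{n+1}=(X_n+U_{n+1}-V_{n+1})_+,\qquad X_0=0.$$

The service times $U_n$ and the interarrival times $V_n$ are independent i.i.d. positive sequences, with $EU<EV<\infty$ and $\mathcal P(U>V)>0$. The chain is positive Harris, and $\mu$ has unbounded support. For $k>0$, $\int x^kd\mu<\infty$ if and only if $EU^{k+1}<\infty$ (Kiefer & Wolfowitz, 1956; Asmussen, 1987, Chapter VIII).

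For costs and features that grow at most like $x^p$, Tadić (2001, Theorem 3) assumes $EU^{2p+1}<\infty$. In the polynomial case, the exact requirement is one moment less.

**Theorem 5.** *Let B1 hold, let $p\ge1$ be an integer, and let $\theta_0$ be deterministic. Take $\phi(x)=(1,x,\dots,x^p)^T$ and $g(x,x')=x^p$. If $EU^{2p}<\infty$, then (15) holds w.p.1. If $EU^{2p}=\infty$, then $\sup_n\|\theta_n\|=\infty$ w.p.1.*

**Proof:** Assumptions B2 and B3 hold. Suppose that $EU^{2p}<\infty$, so that $\int x^{2p-1}d\mu<\infty$. Then

$$(X_1^p-X_0^p)^2\le|X_1^{2p}-X_0^{2p}|\le2p(U_1+V_1)(X_0+U_1)^{2p-1},$$

and the right side is $\mathcal P_\mu$-integrable. Lemma 6(i) with $\psi^2=(p+1)(1+x^{2p})$ gives B4. For $\theta^T\phi(x)=x^p/(1-\alpha)$ we have $e_0(\theta)=\alpha(X_1^p-X_0^p)/(1-\alpha)$, which gives B5. Theorem 1 applies.

Suppose now that $EU^{2p}=\infty$. Put $Z_n=U_n-V_n$, and let $\mathcal F_n$ be generated by $Z_1,\dots,Z_n$. Fix $M$ and let $\Lambda=\{\sup_n\|\theta_n\|\le M\}$. It must be shown that $\mathcal P(\Lambda)=0$.

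Choose compact real intervals $I_1,I_2$ at distance at least one from each other, each containing $Z_1$ with probability at least $\pi_0>0$. Choose $b$ so that $I_1\cup I_2\subset[-b,b]$ and $\sum_{k\ge1}\mathcal P(|Z_1|>bk)\le1/2$. Let $K$ be a constant to be fixed below. Consider a time $n$ at which $\|\theta_n\|\le M$ and $h=X_n$ satisfies $h^{2p}\ge Kn$. All the estimates below hold once $n$, and hence $h$, exceeds a deterministic threshold.

Write $f=\theta_n^T\phi$. For $|Z_{n+1}|\le b$,

$$\delta_n=h^p-f(h)+\alpha f(h+Z_{n+1}).$$

If the coefficient of $x^p$ in $f$ has modulus at most $1/2$, then $\delta_n\ge h^p/4$. Otherwise $|f'|\ge h^{p-1}/4$ on $[h-b,h+b]$, so the values of $\delta_n$ for $Z_{n+1}\in I_1$ and for $Z_{n+1}\in I_2$ differ by at least $\alpha h^{p-1}/4$. In either case, with $\eta=\alpha/8$, one of the two intervals gives $|\delta_n|\ge\eta h^{p-1}$ throughout.

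Let $\Xi$ be the event that $Z_{n+1}$ lies in that interval and $|Z_{n+k}|\le bk$ for all $k\ge2$. Then $\mathcal P(\Xi\mid\mathcal F_n)\ge\pi_0/2$.

Suppose that $\Xi\cap\Lambda$ occurs, and let $k_*=\lceil2\log_2h\rceil$. For $k\le k_*+1$ we have $|X_{n+k}-h|\le bk^2=o(h)$. For $i=n+k$ with $0\le k<k_*$,

$$\delta_{i+1}=(1-\gamma_i\varepsilon_i^T\Delta_{i+1})\delta_i+(g_{i+1}-g_i)-\theta_i^T(\Delta_{i+1}-\Delta_i).$$

The last two terms together have modulus at most $C_1(k+1)h^{p-1}$, where $C_1$ depends only on $b,M,p$. Coordinatewise, $\Delta_{i+1}\ge0$ and $\varepsilon_i\ge\phi_i\ge0$. Keeping only the last coordinate gives $\varepsilon_i^T\Delta_{i+1}\ge(1-\alpha)h^{2p}/2$. Since $i\le2h^{2p}/K$ and $\gamma_i\ge c/(2i)$,

$$\gamma_i\varepsilon_i^T\Delta_{i+1}\ge c(1-\alpha)K/8.$$

Fix $K$ so that the right side is at least $3+C_1/\eta$. Induction, using $k+1\le2^k$, then gives $|\delta_{n+k}|\ge2^k\eta h^{p-1}$ for $k\le k_*$. In particular $|\delta_{n+k_*}|\ge\eta h^{p+1}$. This contradicts the bound $|\delta_{n+k_*}|=O(h^p)$ implied by $\Lambda$.

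Hence $\mathcal P(\Lambda^c\mid\mathcal F_n)\ge\pi_0/2$ whenever $n$ is large and $X_n^{2p}\ge Kn$; this is trivial if $\|\theta_n\|>M$. Such times occur infinitely often by the second Borel–Cantelli lemma, because $X_n\ge(Z_n)_+$ and $E(Z_1)_+^{2p}=\infty$. By Lévy's zero–one law, $\mathcal P(\Lambda^c\mid\mathcal F_n)\to1_{\Lambda^c}$. Therefore $\mathcal P(\Lambda)=0$. □

When $EU^{2p}<\infty=EU^{2p+1}$, the algorithm converges although both $\int\|\phi\|^2d\mu$ and $E_\mu g_0^2$ are infinite.

## 5. Conclusion

For an ergodic chain, linearly independent features and step sizes asymptotic to $c/n$, TD(λ) converges for all noisy costs with finite prediction error exactly when $\|\phi(X_n)\|=O(\sqrt n)$. The condition implies no moment of the features, and the usual error bound holds without such moments. For reversible chains it is enough that the features have square-integrable increments. For the GI/G/1 queue with polynomial features, it lowers the required moment of the service time from $2p+1$ to the sharp value $2p$.

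## Appendix

The first lemma is known. Part (ii) is the zero–one law of Tanny (1974); see also O'Brien (1982). The short proof is included for completeness.

**Lemma 7.** *Let $\{Y_n\}$ be a stationary ergodic sequence of non-negative random variables. Then $Y_n/n\to0$ w.p.1 if either (i) $E(Y_1-Y_0)_+<\infty$, or (ii) $\limsup_nY_n/n<\infty$ w.p.1.*

**Proof:** Under (i), the ergodic theorem gives $(Y_n-Y_0)/n\to E(Y_1-Y_0)\in[-\infty,\infty)$. The limit is zero because $Y_n/n\to0$ in probability.

Under (ii), the upper limit is a constant. Take $K$ larger than it, and put $Y_n'=\sup_{k\ge0}(Y_{n+k}-Kk)$. This sequence is finite, stationary and ergodic. It satisfies $Y_n\le Y_n'$ and $Y'_{n+1}-Y_n'\le K$, so (i) applies to it. □

In the remaining lemmas, $\{X_n\}_{n\in\mathbb Z}$ is a stationary Markov chain with marginal law $\mu$, and $\{W_n\}$ is an independent i.i.d. exponential sequence with mean one.

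For a Borel function $\ell$ with values in $\{0,\dots,N\}$, let

$$J_n=\{t\in\mathbb Z:n-\ell(X_n)\le t<n\}.$$

Given a Borel function $a$ with values in $[0,1]$, call $n$ *marked* if $W_n<a(X_n)$. Call $t$ *covered* if $t\in J_n$ for some marked $n$. The next lemma is a covering lemma of Vitali type, in which the selection may use only the current state and independent randomness.

**Lemma 8.** *The function $a$ can be chosen so that*

$$\int a\ell\,d\mu\le4,\qquad\mathcal P(0\text{ is covered})\ge\frac1{256}\,\mathcal P\Big(0\in\bigcup_nJ_n\Big).$$

**Proof:** Put $\Sigma_t=\sum_na(X_n)1\{t\in J_n\}$. Given the chain, $t$ is uncovered with probability $\exp(-\Sigma_t)$. The functional

$$\Phi(a)=E\big(1-\exp(-\Sigma_0)\big)-\tfrac14\int a\ell\,d\mu$$

is concave and norm-continuous on the weakly compact convex set $\{0\le a\le1\}\subset L^2(\mu)$. It therefore has a maximizer $a$. From $\Phi(a)\ge\Phi(0)=0$ we get $\int a\ell\,d\mu\le4$.

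For a Borel set $B$, the derivative of $\Phi$ in the direction $b=(1-a)1_B$ is non-positive. By stationarity, this derivative equals

$$E\Big(b(X_0)\Big(\sum_{t\in J_0}\exp(-\Sigma_t)-\tfrac14\ell(X_0)\Big)\Big).$$

Hence, for almost every $x$ with $a(x)<1$ and $\ell(x)\ge1$,

$$\frac1{\ell(x)}\sum_{t=-\ell(x)}^{-1}E\big(\exp(-\Sigma_t)\mid X_0=x\big)\le\frac14.\tag{19}$$

Let $u_t^\pm(x)$ be the probability, given $X_0=x$, that $t$ lies in no $J_n$ with $n$ marked and $\pm n\ge0$. The past and the future are independent given $X_0$, so

$$u_t^+(x)u_t^-(x)\le E\big(\exp(-\Sigma_t)\mid X_0=x\big).$$

This is an inequality because the index $n=0$ is counted twice on the left. By (19) and the Jensen inequality, the average of $\min\{u_t^+(x),u_t^-(x)\}$ over $-\ell(x)\le t<0$ is at most $1/2$. The same holds when $a(x)=1$, since then $u_t^\pm(x)\le\exp(-1)$.

Let $F_n^\pm$ be the fraction of $J_n$ covered by the intervals $J_k$ with $k$ marked and $\pm(k-n)\ge0$. We have shown that $E(F_0^++F_0^-\mid X_0=x)\ge1/2$ for almost every $x$ with $\ell(x)\ge1$. A variable in $[0,1]$ with mean at least $1/4$ is at least $1/8$ with probability at least $1/8$. Thus, up to a null set, $\{\ell\ge1\}$ is the union of the two sets

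$$B^\pm=\{x:\ell(x)\ge1,\ \mathcal P(F_0^\pm\ge1/8\mid X_0=x)\ge1/8\}.$$

Put $h=\mathcal P(0\in\bigcup_nJ_n)$. For one of the two signs, the set

$$\{1\le n\le N:n\le\ell(X_n),\ X_n\in B^\pm\}$$

is non-empty with probability at least $h/2$. For the sign $+$, apply the Markov property at its least element. For the sign $-$, apply the Markov property of the reversed chain at its greatest element. In both cases, with probability at least $h/16$, some interval containing $0$ has at least one eighth of its points covered.

The same is then true of some interval $[t,-1]$ or some interval $[0,t]$. By the maximal ergodic inequality, each of these two events has probability at most $8\,\mathcal P(0\text{ is covered})$. Hence $h/16\le16\,\mathcal P(0\text{ is covered})$. □

**Lemma 9.** *Suppose that the chain is ergodic and that $\limsup_{n\to\infty}\|\phi(X_n)\|^2/n=\infty$ w.p.1. Then there is a finite Borel function $G\ge0$ with $EG^2(X_0,W_0)<\infty$ and*

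$$\limsup_{n\to\infty}n^{-1}G(X_n,W_n)\|\phi(X_n)\|=\infty\quad\text{w.p.1}.$$

**Proof:** For $j\ge1$, let $\ell_j=\min\{\lfloor16^{-j}\|\phi\|^2\rfloor,N_j\}$. Choose $N_j$ so large that, with probability at least $1/2$, some $n\ge1$ satisfies $n\le\ell_j(X_n)$. Let $a_j$ be given by Lemma 8, and put

$$G^{(j)}(x,w)=\frac{2^j\ell_j(x)}{\|\phi(x)\|}\,1\{w<a_j(x)\},$$

with the value zero when $\phi(x)=0$. Then

$$E\big(G^{(j)}(X_0,W_0)\big)^2\le4^j16^{-j}\int a_j\ell_j\,d\mu\le4^{1-j}.$$

So $G=\sum_jG^{(j)}$ is square-integrable. Redefine it as zero on the null set where the series diverges.

For each $j$, with probability at least $1/512$, some $n\ge1$ has $n\le\ell_j(X_n)$ and $W_n<a_j(X_n)$. For that $n$, $G(X_n,W_n)\|\phi(X_n)\|\ge2^jn$. Letting $j\to\infty$ shows that the upper limit in the statement is infinite with probability at least $1/512$. This event is shift-invariant and $\{(X_n,W_n)\}$ is ergodic, so its probability is one. □

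## Note

Let $A_i=-\varepsilon_i\Delta_i^T$. By (8) and the inequality $\sum_{i<n}\|\phi_i\|^2\le4\sum_{i<n}\|\varepsilon_i\|^2$,

$$\operatorname{tr}\sum_{i<n}A_i\le-q\sum_{i<n}\|\varepsilon_i\|^2+\|\varepsilon_n\|^2\le-\frac q4\sum_{i<n}\|\phi_i\|^2+\|\varepsilon_n\|^2.$$

Under B2 and B4, the last term is $o(n)$. If $\int\|\phi\|^2d\mu=\infty$, it follows that $n^{-1}\operatorname{tr}\sum_{i<n}A_i\to-\infty$ w.p.1. The mean matrix therefore fails to exist in every case of Theorem 1 in which the features are not square-integrable.
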